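# The Price of Static Epidemic Control with Reciprocal Contacts and Log-Concave Generation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programs for the basic reproduction number $R_0$ return a static allocation of resources, whereas real interventions vary in time. This note determines how much a time-varying policy can save, in long-run average cost, while holding $R_0\le 1$ in a linearized multigroup epidemic. We assume that interventions scale reciprocal contacts, that costs are separable with a common shape, and that the generation time has a log-concave density with mean $T$ and finite exponential tail rate $\lambda$. For a single population, we prove that slow alternation between two levels is optimal among all schedules. We then prove that the worst-case ratio of static to time-varying cost, over all networks, is that of a single population. For linear costs with full closure allowed, this ratio is exactly $\lambda T$, which is $1$ for the SIR model and at most $2$ for the SEIR model. The proofs rest on a new integral inequality between the instantaneous reproduction number and the growth of incidence.

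## I. Introduction

A common goal of epidemic control is to bring the basic reproduction number $R_0$ below one at the least cost. Smith and Bullo [1] showed that, for posynomial costs, this is a geometric program. Related convex programs constrain the spectral abscissa [2], [3] or local reproduction numbers [4]. All of them choose one allocation and hold it fixed.

The alternative, which [1] calls the optimal control framework, lets the allocation vary in time. It is much less tractable on networks [5], and a recent predictive controller still imposes a spectral constraint at every instant [6]. Meanwhile, many time-varying policies have been proposed: fast periodic switching [7], cycles tuned to the latent period [8], intermittent regional lockdowns [9], and alternation between strict and lenient phases [10]. Sheffield et al. [10] showed that the last of these can outperform a constant policy. To judge either framework, one needs to know how much the *best* schedule can gain.

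Some lower bounds on the growth of time-varying systems are known. Clairambault, Gaubert, and Perthame [11] showed that a periodic system grows at least as fast as the static system with geometrically averaged transmission rates. Periodic schedules therefore cannot help when costs are convex in the logarithms of these rates. That bound gives no constant-factor guarantee when cost is measured in forgone contacts, because a contact that is closed part of the time has geometric mean zero. Arithmetic means can be used under symmetric coupling with one infected compartment per group [12], [13], which excludes a latent period. An estimate of Mierczyński [14] covers a single SEIR population with equal rates. To our knowledge, no sharp bound is available for general log-concave generation times, even in one population.

*Contributions:* We study schedules that act on transmission in a linearized renewal model. The generation-time density is log-concave, with mean $T$ and tail rate $\lambda$. If $\lambda=\infty$, we require that contacts cannot be closed completely.

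1. We prove that the growth rate associated with the instantaneous reproduction number, integrated over time, is at most the logarithmic rise of incidence from a constant history to its peak (Theorem 1). This yields a static lower bound on the $R_0$ of any schedule on any network (Theorem 2).
2. For reciprocal contact controls and separable costs of a common shape, we solve the optimal control problem in one population, and we show that no network has a larger ratio of static to time-varying cost. For linear costs with full closure allowed, the worst-case ratio is $\lambda T$ (Theorem 3).
3. For linear costs proportional to the elasticities of $R_0$, with all contacts fully closable, we solve the problem on every reciprocal network. The static optimum is determined by $R_0$, and the time-varying optimum by the spectral abscissa (Theorem 4). If controls act on susceptibility alone, the ratio $\lambda T$ becomes $2\lambda T$, and without reciprocity it is unbounded (Theorem 5).

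*Organization:* Section II introduces the model (§II-A), the map from reproduction numbers to growth rates (§II-B), and an associated mean (§II-C). Section III contains the lower bounds on $R_0$ (§III-A) and the results on resource allocation (§III-B). Section IV gives examples. Two proofs are deferred to the appendices.

*Notation:* We write $\rho(A)$ for the spectral radius and $\mathbf 1$ for the vector of ones. Vector and matrix inequalities are entrywise. For a probability density $g$ on $[0,\infty)$, let
$$(g*y)(t)=\int_0^\infty g(\tau)y(t-\tau)\,d\tau,\qquad \hat g(s)=\int_0^\infty e^{-s\tau}g(\tau)\,d\tau .$$

## II. Preliminaries

### A. Renewal Models and Schedules

Consider $n$ groups, where group $i$ has incidence $y_i(t)$ and generation-time density $g_i$. An allocation is a vector $\theta\in\Theta=[\underline\theta,1]^q$, where $0\le\underline\theta<1$ and $\theta=\mathbf 1$ means no intervention. It determines a non-negative next generation matrix $K(\theta)$, continuous in $\theta$. A *schedule* is a measurable map $\theta(\cdot):[0,\infty)\to\Theta$. Near the disease-free state,
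$$y(t)=K(\theta(t))\,z(t),\qquad z_i=g_i*y_i .$$
This includes compartmental models in which each group has one entry state and a stage-dependent infectivity. For example, the SEIR model of [1] has $K=\operatorname{diag}(\beta)\operatorname{diag}(s_0)A\operatorname{diag}(\delta)^{-1}$, and $g_i$ is the convolution of exponential densities with rates $\gamma_i$ and $\delta_i$.

The stability characterization in [1, Theorem 1] identifies $R_0$ as the factor by which transmission must be divided to stop growth. This makes sense for any schedule, and it is the standard approach for periodic models [15].

**Definition 1 (Reproduction Number of a Schedule).** For $r>0$, consider
$$y(t)=r^{-1}K(\theta(t))\,z(t)\quad(t\ge0),\qquad y(t)=\mathbf 1\quad(t<0).\tag{1}$$
Then $R_0[\theta(\cdot)]$ is the infimum of those $r$ for which the solution of (1) is bounded.

By Picard iteration, (1) has a unique locally bounded solution. It is non-negative, and it lies above every subsolution and below every supersolution. Hence it is bounded for all $r>R_0[\theta(\cdot)]$, and any other positive constant history gives the same $R_0$. If $r>\rho(K(\theta))$, then some $w\ge\mathbf 1$ satisfies $K(\theta)w\le rw$. A constant schedule therefore has $R_0\le\rho(K(\theta))$.

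Let $\nu_H$ be the distribution of $\theta(t)$ when $t$ is uniform on $[0,H]$. An *occupation measure* of the schedule is any weak limit point of $\nu_H$ as $H\to\infty$. At least one exists, since $\Theta$ is compact.

### B. The Euler–Lotka Map

Let $g$ be a log-concave density on $[0,\infty)$ with mean $T$. Define
$$\lambda=\sup\{s:\hat g(-s)<\infty\}\in(0,\infty],\qquad \kappa=\lambda T .$$
A single population with constant reproduction number $a>0$ grows at the rate $\alpha(a)$ given by the Euler–Lotka equation [16],
$$a\,\hat g(\alpha(a))=1 .$$
We set $\alpha(0)=-\lambda$. For a gamma density with shape at least one, $\kappa$ is the shape and $\alpha(a)=\lambda(a^{1/\kappa}-1)$.

**Lemma 1 (Properties of the Euler–Lotka Map).** *Let $g$ be log-concave.*

1. *The map $\alpha$ is a smooth increasing bijection from $(0,\infty)$ to $(-\lambda,\infty)$, with $\alpha(1)=0$ and $\alpha'(1)=1/T$.*
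2. *The map $\alpha$ is concave, and $x\mapsto\alpha(e^x)$ is convex.*
3. *If $\lambda<\infty$, then $\chi(x)=\hat g(\lambda(1-x)/x)$, with $\chi(0)=0$, is strictly increasing and convex on $[0,1]$, and $\chi(x)\ge1-\kappa(1-x)$.*

*Proof.* If $\lambda<\infty$, the slope of $\log g$ decreases to $-\lambda$. Then $e^{\lambda\tau}g(\tau)$ is non-decreasing, so $\hat g(-\lambda)=\infty$. Thus, whether or not $\lambda$ is finite, $\hat g$ decreases from $\infty$ to $0$ on $(-\lambda,\infty)$. This gives 1).

By Hölder's inequality, $-\log\hat g$ is concave, so its inverse $\alpha(e^x)$ is convex. Every log-concave density on $[0,\infty)$ has second moment at most twice its squared mean [17]. Applied to $e^{-s\tau}g(\tau)/\hat g(s)$, this gives $\hat g\hat g''\le2(\hat g')^2$. Hence $1/\hat g$ is convex, and its inverse $\alpha$ is concave.

For 3), define the non-negative measure $g_0(d\tau)=\lambda^{-1}e^{-\lambda\tau}\,d(e^{\lambda\tau}g(\tau))$, where $g=0$ on the negative axis. Its convolution with the exponential density of rate $\lambda$ is $g$. So $g_0$ is a probability measure with mean $T-1/\lambda$, and
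$$\chi(x)=x\,\hat g_0\big(\lambda(1/x-1)\big).$$
This is the perspective of a convex function, so it is convex. It is strictly increasing because $\hat g$ is strictly decreasing. The lower bound follows from $\hat g_0(s)\ge1-(T-1/\lambda)s$. ∎

Our lower bounds allow the groups to have different generation times.

**Assumption 1 (Generation Times).** There is a log-concave *reference density* $g$, with $T$, $\lambda$, $\kappa$, $\alpha$ as above, such that each $g_i$ is a finite mixture of log-concave densities $h$ whose means $T_h$ and Euler–Lotka maps $\alpha_h$ satisfy $T_h\alpha_h\ge T\alpha$.

The basic case is $g_i=g$ for all $i$. Assumption 1 also holds, with $g$ a gamma density of shape $k$, whenever each group follows an acyclic compartmental model with at most $k$ infected compartments on any path. In that case $g_i$ is a mixture, over paths, of convolutions $h$ of at most $k$ exponential densities. These are log-concave. If their rates are $\lambda_j$ and $s=\alpha_h(a)$, the arithmetic–geometric mean inequality gives $a=\prod_j(1+s/\lambda_j)\le(1+sT_h/k)^k$, as required.

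### C. The Euler–Lotka Mean

Call a random variable $X$ *admissible* if it is bounded and non-negative and, when $\lambda=\infty$, either zero or bounded away from zero. If $X$ is admissible and not almost surely zero, then $\mathbb E\,\alpha(X/m)$ is continuous and strictly decreasing in $m>0$, and it takes both signs. We define $M(X)$ by
$$\mathbb E\,\alpha\big(X/M(X)\big)=0,$$
and we set $M(0)=0$. For a gamma density, $M(X)=(\mathbb E X^{1/\kappa})^\kappa$.

**Lemma 2 (Properties of the Mean).** *The mean $M$ is monotone and positively homogeneous, and it fixes constants. For admissible $X$ and $Y$:*

1. *$M(X+Y)\ge M(X)+M(Y)$.*
2. *If $\lambda<\infty$ and $X\le1$, then $M(X)\ge\chi(\mathbb EX)\ge1-\kappa(1-\mathbb EX)$.*

*Proof.* The first sentence is immediate, and we may assume that $X$ and $Y$ are not zero. The variable $(X+Y)/(M(X)+M(Y))$ is a convex combination of $X/M(X)$ and $Y/M(Y)$, so concavity of $\alpha$ gives 1). For 2), let $m=M(X)$ and $x=\mathbb EX$. Concavity gives
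$$0=\mathbb E\,\alpha(X/m)\ge x\,\alpha(1/m)-(1-x)\lambda .$$
Hence $m=\hat g(\alpha(1/m))\ge\chi(x)$, and Lemma 1 completes the proof. ∎

## III. Limits of Time-Varying Control

### A. Lower Bounds on $R_0$

In a single population, the ratio $y/(g*y)$ is the instantaneous reproduction number. The following inequality is the main technical result of this note.

**Theorem 1 (Euler–Lotka Inequality).** *Let $g$ be log-concave, and let $y:(-\infty,H]\to[0,B]$ be measurable, with $y(t)=1$ for $t<0$. If $\lambda=\infty$, suppose that $y$ is bounded away from zero. Then*
$$\int_0^H\alpha\!\left(\frac{y(t)}{(g*y)(t)}\right)dt\le\log B .\tag{2}$$

The proof is in Appendix A. The left side of (2) is the growth one would predict if the epidemic adjusted instantly to each change in transmission. The theorem says that transients never keep the peak below this prediction, however the changes are timed.

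**Remark 1 (Resonance).** Log-concavity cannot simply be dropped. Let $y$ alternate between $2$ and $1$ on unit intervals, and let the generation time be $1$ or $3$ with equal probability. Then $y/(g*y)$ eventually alternates between $2$ and $1/2$. Strict convexity of $\alpha(e^x)$ gives $\alpha(2)+\alpha(1/2)>0$, so the left side of (2) grows linearly in $H$. The same holds for densities supported close enough to these two points.

Slow switching attains the prediction. Suppose that $X$ takes the values $a_1,a_2$ with probabilities $p_1,p_2$. The *slow signal* for $X$ holds $a_1$ for time $kp_1$ and then $a_2$ for time $kp_2$, for $k=1,2,\dots$. Its unique occupation measure is the law of $X$.

**Lemma 3 (Slow Switching).** *Let $g$ be log-concave, and let $a(t)$ be the slow signal for an admissible two-valued $X$. Then the scalar model $y=a(t)\,(g*y)$ has $R_0\le M(X)$.*

The proof is in Appendix B. We now extend Theorem 1 to networks.

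**Theorem 2 (Static Lower Bound).** *Let Assumption 1 hold. If $\lambda=\infty$, suppose that each entry of $K$ is identically zero or everywhere positive on $\Theta$. Let $\nu$ be an occupation measure of a schedule $\theta(\cdot)$, and define*
$$S_{ij}=M\Big(\sqrt{K_{ij}(\theta)K_{ji}(\theta)}\Big),\qquad\theta\sim\nu .$$
*Then $R_0[\theta(\cdot)]\ge\rho(S)$.*

For a constant schedule, this reduces to Schwenk's symmetrization bound [18]. Weighting the groups by the Perron vector, as we do below, follows Friedland and Karlin [19].

*Proof.* Write $\rho=\rho(S)$, and suppose that $R_0[\theta(\cdot)]<r<\rho$. The solution $y$ of (1) is then bounded by some $B$. Let $v\ge0$ be a unit vector with $Sv=\rho v$, and let $U$ be its support. The weights $\mu_{ij}=v_iS_{ij}v_j/\rho$ are symmetric, and $\sum_j\mu_{ij}=v_i^2$. All sums below run over $i\in U$ and over pairs with $\mu_{ij}>0$.

We first check that Theorem 1 applies to $y_i$, for $i\in U$, with each component $h$ of $g_i$. If $\lambda<\infty$, then every $\alpha_h$ is bounded below. So $h$ has a finite tail rate and unbounded support, and $z_i>0$. If $\lambda=\infty$, then each $i\in U$ has some $j\in U$ with $K_{ij}$ bounded away from zero. The continuous functions $z_j$, $j\in U$, cannot have a first zero, since all $y_j$, $j\in U$, would be positive before it. Hence $y_i$ is bounded away from zero on bounded intervals.

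Let $g_i=\sum_hp_hh$ have mean $T_i$. By Lemma 1, $x\mapsto\alpha(1/x)$ is convex. Therefore
$$\alpha\Big(\frac{y_i}{z_i}\Big)\le\sum_hp_h\,\alpha\Big(\frac{y_i}{h*y_i}\Big)\le\sum_hp_h\frac{T_h}{T}\,\alpha_h\Big(\frac{y_i}{h*y_i}\Big),$$
where the first step is trivial if $y_i=0$. Theorem 1 now gives
$$\int_0^H\alpha(y_i/z_i)\,dt\le(T_i/T)\log B .\tag{3}$$

Next, fix a time $t$ and define
$$b_{ij}=\frac{\rho\,K_{ij}\,v_iz_j}{r\,S_{ij}\,v_jz_i}.$$
By (1), $y_i/z_i\ge\sum_j(\mu_{ij}/v_i^2)\,b_{ij}$. We apply the concavity of $\alpha$, and then the convexity of $\alpha(e^x)$ to each pair $b_{ij},b_{ji}$:
$$\sum_iv_i^2\,\alpha\Big(\frac{y_i}{z_i}\Big)\ge\sum_{i,j}\mu_{ij}\,\alpha(b_{ij})\ge\sum_{i,j}\mu_{ij}\,\alpha\!\left(\frac\rho r\,\frac{\sqrt{K_{ij}K_{ji}}}{S_{ij}}\right).\tag{4}$$
The right side is a continuous function of $\theta(t)$ alone. Average (4) over $[0,H]$, use (3), and let $H\to\infty$ along a sequence with $\nu_H\to\nu$. We obtain
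$$0\ge\sum_{i,j}\mu_{ij}\,\mathbb E_\nu\,\alpha\!\left(\frac\rho r\,\frac{\sqrt{K_{ij}K_{ji}}}{S_{ij}}\right).$$
Since $\rho>r$, each expectation is positive by the definition of $S_{ij}$. This is a contradiction. ∎

**Remark 2 (Finite Horizons).** Suppose that every $g_i$ is the same gamma density, and that the solution of (1) with $r=1$ stays below $B$ on $[0,H]$. If $S$ is defined from $\nu_H$, then (3) and (4) give $\rho(S)\le\big(1+\log B/(\lambda H)\big)^\kappa$.

### B. Optimal Resource Allocation

We consider interventions that scale classes of contacts, such as those in one venue, in one region, or between one pair of groups.

**Assumption 2 (Reciprocal Contact Controls).** The following hold:

1. $K(\theta)=D_1\big(A_0+\sum_{\ell=1}^q\theta_\ell A_\ell\big)D_2$, where each $A_\ell$ is symmetric and non-negative, and $D_1,D_2$ are positive diagonal matrices;
2. the cost is $c(\theta)=\sum_\ell w_\ell f(\theta_\ell)$, where $w_\ell\ge0$ and $f$ is continuous and non-increasing on $[\underline\theta,1]$, with $f(1)=0$; and
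3. $\rho(K(\underline\theta\mathbf 1))\le1$, and either $\lambda<\infty$ or $\underline\theta>0$.

We write $\tilde A_\ell=DA_\ell D$, where $D=(D_1D_2)^{1/2}$. Then $K(\theta)$ is similar to the symmetric matrix $\tilde A_0+\sum_\ell\theta_\ell\tilde A_\ell$, whose entries are $\sqrt{K_{ij}K_{ji}}$.

**Definition 2 (Static and Dynamic Allocation Problems).**
$$C_{\rm stat}=\min_{\theta\in\Theta}\{c(\theta):\rho(K(\theta))\le1\},$$
$$C_{\rm dyn}=\inf_{\theta(\cdot)}\Big\{\liminf_{H\to\infty}\frac1H\int_0^Hc(\theta(t))\,dt\;:\;R_0[\theta(\cdot)]\le1\Big\}.$$

Any other threshold on $R_0$ can be absorbed into $K$. The static constraint is a linear matrix inequality, so the static problem is convex when $f$ is convex.

For $m\in[\underline\theta,1]$, define the *relaxed cost*
$$\check f(m)=\min\{\mathbb Ef(X):X\text{ takes values in }[\underline\theta,1],\ M(X)\le m\}.$$
The minimum is attained by a variable with at most two values. Indeed, for $m>0$ the constraint reads $\mathbb E\,\alpha(X/m)\le0$. The attainable pairs $(\mathbb E\,\alpha(X/m),\mathbb Ef(X))$ form the convex hull of a compact planar curve. By Fenchel's form of Carathéodory's theorem, each point of this hull is a convex combination of two points of the curve. For $m=0$, the only choice is $X=0$.

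Finally, let $\Pi\in[1,\infty]$ be the least constant $\Pi\ge1$ with $f\le\Pi\check f$, where $\Pi=\infty$ if there is none. It depends only on $f$, $\underline\theta$, and $g$.

**Theorem 3 (Price of Static Allocation).** *Let Assumptions 1 and 2 hold.*

1. *For a single population with $g_1=g$, $K(\theta)=R\theta$, $R\ge1$, and $c=f$,*
$$C_{\rm stat}=f(1/R),\qquad C_{\rm dyn}=\check f(1/R).$$
*A slow signal with at most two levels is an optimal schedule.*
2. *If $\Pi<\infty$, then on every network*
$$C_{\rm dyn}\le C_{\rm stat}\le\Pi\,C_{\rm dyn}.$$
*No constant in $[1,\Pi)$ is valid for all single populations.*
3. *If $f(\theta)=1-\theta$ and $\lambda<\infty$, then $\Pi\le\lambda T$, with equality when $\underline\theta=0$.*
4. *If $g$ is a gamma density with shape $\kappa$, then $\Pi=1$ if and only if $x\mapsto f(x^\kappa)$ is convex.*

*Proof.* Constant schedules show that $C_{\rm dyn}\le C_{\rm stat}$. Now take any feasible schedule. Choose an occupation measure $\nu$ along a sequence that attains the lower limit in Definition 2, so that the schedule costs $\mathbb E_\nu c(\theta)$. Define the static allocation
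$$\theta^*_\ell=M(\theta_\ell),\qquad\theta\sim\nu .$$
Lemma 2 gives $\theta^*\in\Theta$ and $S\ge\tilde A_0+\sum_\ell\theta_\ell^*\tilde A_\ell$. By Theorem 2,
$$\rho(K(\theta^*))\le\rho(S)\le R_0[\theta(\cdot)]\le1 .\tag{5}$$

In a single population, (5) says that $M(\theta)\le1/R$, so the schedule costs at least $\check f(1/R)$. By Lemma 3, the slow signal for a two-valued minimizer is feasible and has this cost. This proves 1).

On any network, (5) shows that $\theta^*$ is feasible. Hence
$$C_{\rm stat}\le\sum_\ell w_\ell f(\theta_\ell^*)\le\Pi\sum_\ell w_\ell\check f(\theta^*_\ell)\le\Pi\,\mathbb E_\nu c(\theta).$$
If $1\le C<\Pi$, then $f(m)>C\check f(m)$ for some $m$, which cannot be zero. Part 1) with $R=1/m$ completes the proof of 2).

For linear costs, Lemma 2 gives $1-M(X)\le\kappa\,\mathbb E(1-X)$, so $\Pi\le\kappa$. If $\underline\theta=0$ and $R>1$, let $X_R$ take the values $0$ and $1$, with
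$$\mathbb P(X_R=0)=\frac{\alpha(R)}{\lambda+\alpha(R)} .\tag{6}$$
Then $\mathbb E\,\alpha(RX_R)=0$, so $M(X_R)=1/R$. Therefore
$$\Pi\ge\Big(1-\frac1R\Big)\frac{\lambda+\alpha(R)}{\alpha(R)} .$$
The right side tends to $\lambda T$ as $R\downarrow1$, which proves 3).

Finally, $\Pi=1$ if and only if $f(M(X))\le\mathbb Ef(X)$ for all $X$. For a gamma density, this is Jensen's inequality for $f(x^\kappa)$, which proves 4). ∎

For one natural cost, the dynamic problem has an exact solution on every reciprocal network. Let $R=\rho(K(\mathbf 1))$, let $v\ge0$ be a unit Perron vector of $\sum_\ell\tilde A_\ell$, and set
$$w_\ell=v^{\mathsf T}\tilde A_\ell v/R .\tag{7}$$
When $R$ is a simple eigenvalue, $w_\ell$ is the elasticity of $R_0$ with respect to $\theta_\ell$. If $D_1=D_2=I$ and $K(\mathbf 1)$ has constant row sums, we may take $v$ constant. The linear cost with these weights is then the fraction of contacts forgone.

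**Theorem 4 (Exact Optimum on Networks).** *Let Assumption 2 hold with $A_0=0$, $\underline\theta=0$, $f(\theta)=1-\theta$, the weights (7), and $R>1$. Let all groups share a log-concave density $g$ with $\lambda<\infty$. Then*
$$C_{\rm stat}=1-\frac1R,\qquad C_{\rm dyn}=\frac{\alpha(R)}{\lambda+\alpha(R)} .$$
*The dynamic optimum is attained by opening and closing all contacts together.*

Here $\alpha(R)$ is the growth rate of the uncontrolled epidemic. In a compartmental model, it is the spectral abscissa of the Jacobian.

*Proof.* The weights sum to one, and the Rayleigh quotient at $v$ gives $\rho(K(\theta))\ge R\sum_\ell w_\ell\theta_\ell$. Equality holds at $\theta=\mathbf 1/R$, which determines $C_{\rm stat}$.

For a feasible schedule, (5), Lemma 2, and the convexity of $\chi$ give
$$\frac1R\ge\sum_\ell w_\ell\theta_\ell^*\ge\chi\Big(\sum_\ell w_\ell\,\mathbb E_\nu\theta_\ell\Big)=\chi\big(1-\mathbb E_\nu c(\theta)\big).$$
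Since $\chi\big(\lambda/(\lambda+\alpha(R))\big)=1/R$, the lower bound on $C_{\rm dyn}$ follows.

Conversely, let every $\theta_\ell(t)$ equal the slow signal $a(t)$ for the variable $X_R$ in (6). For $R'>R$, choose $u\ge\mathbf 1$ with $K(\mathbf 1)u\le R'u$. The scalar solution of (1) for the signal $R'a(t)$, multiplied by $u$, is a supersolution for the network. Lemma 3 then gives $R_0[\theta(\cdot)]\le R'/R$. Let $R'\downarrow R$. ∎

A control that protects only the recipient of a contact does not satisfy Assumption 2. This changes the sharp constant.

**Theorem 5 (Susceptibility Controls).** *Let Assumption 1 hold with $\lambda<\infty$. Let $K(\theta)=\operatorname{diag}(\theta)D_1AD_2$, where $A\ge0$, the matrices $D_1,D_2$ are positive diagonal, and $\rho(K(\underline\theta\mathbf 1))\le1$. Let $c(\theta)=\sum_iw_i(1-\theta_i)$ with $w_i\ge0$.*

1. *If $A$ is symmetric, then $C_{\rm stat}\le2\lambda T\,C_{\rm dyn}$. The constant is best possible when $\underline\theta=0$.*
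2. *If $A$ may be asymmetric and $\underline\theta=0$, then the supremum of $C_{\rm stat}/C_{\rm dyn}$ over networks with $n$ groups is at least $n\lambda T$.*

*Proof.* Let $A$ be symmetric. For a feasible schedule, choose $\nu$ as in the proof of Theorem 3, and set
$$e_i=\mathbb E_\nu(1-\theta_i),\qquad\theta_i^*=\max\{\underline\theta,\,1-2\kappa e_i\}.$$
We claim that $M(\sqrt{\theta_i\theta_j})\ge\sqrt{\theta_i^*\theta_j^*}$ for all $i,j$. This is clear if $\theta_i^*=\theta_j^*=\underline\theta$. If both exceed $\underline\theta$, then Lemma 2 and the inequality $\sqrt{\theta_i\theta_j}\ge\theta_i+\theta_j-1$ give
$$M\big(\sqrt{\theta_i\theta_j}\big)\ge1-\kappa(e_i+e_j)=\tfrac12(\theta_i^*+\theta_j^*).$$
If $\theta_i^*=\underline\theta<\theta_j^*$, then
$$M\big(\sqrt{\theta_i\theta_j}\big)\ge\sqrt{\underline\theta}\,M(\theta_j)\ge\sqrt{\underline\theta}\cdot\tfrac12(1+\theta_j^*).$$
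In both cases, the arithmetic–geometric mean inequality proves the claim. Theorem 2 now yields $\rho(K(\theta^*))\le1$, and $c(\theta^*)\le2\kappa\,\mathbb E_\nu c(\theta)$.

For the lower bounds, take $g_i=g$, $w_i=1$, and a cycle with $K_{1n}=R\theta_1$ and $K_{i+1,i}=\theta_{i+1}$. A feasible static allocation has $\prod_i\theta_i\le1/R$, so it costs at least $1-1/R$. If a schedule varies only $\theta_1$, then for $r\ge1$ the solution of (1) satisfies
$$y_1\le r^{-1}R\,\theta_1\,(g^{*n}*y_1).$$
The $n$-fold convolution $g^{*n}$ is log-concave, with mean $nT$ and tail rate $\lambda$. The slow signal from (6), computed for this density, is therefore feasible. It gives a lower bound on the cost ratio that tends to $n\lambda T$ as $R\downarrow1$. For $n=2$, the cycle has a symmetric $A$ with $D_1=\operatorname{diag}(R,1)$. ∎

**Remark 3 (Feedback and Nonlinear Dynamics).** Suppose that incidence obeys $y=\operatorname{diag}(\phi(t))K(\theta(t))z$, where the susceptible fractions $\phi_i$ follow arbitrary dynamics and the history is bounded away from zero. Every feedback law produces some schedule along its trajectory. If it keeps incidence bounded and $\phi_i\ge1-\epsilon$ for all $i$ and $t$, then a multiple of $y$ is a supersolution of (1) with $r=1/(1-\epsilon)$. The schedule is thus feasible for the matrix $(1-\epsilon)K$, and the lower bounds on $C_{\rm dyn}$ for that matrix apply to the feedback law.

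## IV. Examples

### A. Epidemic Model

Consider the multigroup SEIR model of [1], with common rates $\gamma,\delta$ and a contact matrix proportional to $PP^{\mathsf T}$. Here $P\ge0$ records visits from groups to locations, and we discard unvisited locations. The generation-time density is log-concave, with $T=1/\gamma+1/\delta$ and $\lambda=\min\{\gamma,\delta\}$. Thus
$$\kappa=1+\frac{\min\{\gamma,\delta\}}{\max\{\gamma,\delta\}}\le2 .$$

Restricting locations replaces $PP^{\mathsf T}$ with $P\operatorname{diag}(\theta)P^{\mathsf T}$, which has the form in Assumption 2. In this model, susceptibility controls also reduce to that form. If $K(\theta)=\operatorname{diag}(\theta)D_1PP^{\mathsf T}D_2$, then $P^{\mathsf T}D_2y$ obeys a renewal equation with the symmetric matrix $P^{\mathsf T}D_2\operatorname{diag}(\theta)D_1P$, and it is bounded exactly when $y$ is.

### B. Results and Discussion

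For either type of control and for any mobility data, no schedule can save more than half of a linear cost. Taking a gamma reference density of shape two, Theorem 3 also shows that no schedule saves anything when $f(x^2)$ is convex. This includes the vaccine cost $f(\theta)\propto1/\theta-1$ of [1], in agreement with [11].

Table I evaluates Theorem 4. The two SEIR rows use the rates of the mid-$R_0$ and high-$R_0$ models in [1]. The last column is the minimum over all schedules, including tuned cycles and staggered regional closures.

**Table I.** Optimal long-run costs under the hypotheses of Theorem 4.

| Generation time | $\kappa$ | $R$ | $C_{\rm stat}$ | $C_{\rm dyn}$ |
|---|---|---|---|---|
| SIR | 1 | 2.5 | 0.600 | 0.600 |
| SEIR, $\gamma=0.2$, $\delta=0.1$ | 1.5 | 2.5 | 0.600 | 0.442 |
| SEIR, $\gamma=0.2$, $\delta=0.075$ | 1.375 | 5 | 0.800 | 0.657 |
| Gamma, shape 4 | 4 | 2.5 | 0.600 | 0.205 |

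## V. Conclusion

For reciprocal contact controls, separable costs of a common shape, and log-concave generation times, we have determined the worst-case loss from optimizing $R_0$ statically. The loss comes from the curvature of the map between $R_0$ and the growth rate, and network structure does not increase it.

The results have several limits. For general cost weights, we bound the dynamic optimum of a given network but do not compute it. The generation-time densities are fixed, so time-varying treatment is not covered. The optimal schedules have ever longer phases and deep troughs of incidence, where importation and stochastic extinction would matter in practice. Finding the optimal schedule when the length of each phase is bounded remains open.

## Appendix A. Proof of Theorem 1

The proof uses a change of variables by quantiles, as in the transport proof of the Prékopa–Leindler inequality [20]. Each quantile is given its own clock, on which one generation takes one unit of time.

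*Reductions.* If $\lambda<\infty$, then $g*y\ge\int_H^\infty g>0$ on $[0,H]$, and $\alpha$ is continuous at zero. Replacing $y$ with $(y+\epsilon)/(1+\epsilon)$ and using bounded convergence, we may assume in all cases that $y$ takes values in $[\epsilon,B]$ for some $\epsilon>0$. By approximation almost everywhere within these bounds, we may also assume that $y$ is continuous on $[0,H]$.

Next, restrict $g$ to compact intervals that exhaust the interior of its support, and normalize. These densities converge to $g$ in $L^1$, and their Laplace transforms converge pointwise. Their Euler–Lotka maps are monotone, so they converge to $\alpha$ uniformly on $[\epsilon/B,B/\epsilon]$. We may therefore assume that $g$ is continuous, positive, and log-concave on an interval $[\tau_-,\tau_+]\subset(0,\infty)$, and zero elsewhere.

Extend $y$ by $y(t)=B$ for $t>H$, and let $z=g*y$. Define $a=y/z$ on $[0,H]$ and $a=1$ elsewhere. Then
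$$y(t)\ge a(t)z(t)\quad\text{for all }t\in\mathbb R .\tag{8}$$
Let $s(t)=\alpha(a(t))$, which vanishes outside $[0,H]$.

*Quantile clocks.* For each $t$, the function $g_t(x)=a(t)e^{-s(t)x}g(x)$ is a probability density. Denote its mean by $T_t$. Let $\xi\mapsto\tau(t,\xi)$, for $\xi\in[0,1]$, be the quantile function of the density $xg_t(x)/T_t$. Then
$$\tau\,g_t(\tau)\,\partial_\xi\tau=T_t,\qquad\int_0^1\frac{T_t}{\tau(t,\xi)}\,d\xi=1 .\tag{9}$$
Both $\tau$ and $\partial_\xi\tau$ lie between positive constants, and they are continuous except possibly at $t\in\{0,H\}$.

Define $\sigma=\sigma(t,\xi)<t$ and an averaging operator by
$$\int_\sigma^t\frac{dt'}{\tau(t',\xi)}=1,\qquad\langle F\rangle=\int_\sigma^tF(t',\xi)\,\frac{dt'}{\tau(t',\xi)} .$$
Then $\langle1\rangle=1$ and $\langle\tau\rangle=t-\sigma$. The function $\sigma$ is continuous and strictly decreasing in $\xi$. Differentiating its definition gives
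$$-\partial_\xi\sigma=\tau(\sigma,\xi)\,\langle\partial_\xi\tau/\tau\rangle,$$
except at the at most two values of $\xi$ with $\sigma\in\{0,H\}$. Substituting $t'=\sigma(t,\xi)$ in $z(t)=\int g(t-t')y(t')\,dt'$, we find
$$z(t)\ge\int_0^1y(\sigma)\,\tau(\sigma,\xi)\;g(\langle\tau\rangle)\,\langle\partial_\xi\tau/\tau\rangle\,d\xi .\tag{10}$$

*A pointwise inequality.* Let $G(t,\xi)=\log\big(T_t/(a(t)\tau(t,\xi)^2)\big)$. By (9),
$$\log\big(g(\tau)\,\partial_\xi\tau/\tau\big)=s\tau+G .$$
Both $\log g$ and $\log$ are concave, so Jensen's inequality gives
$$g(\langle\tau\rangle)\,\langle\partial_\xi\tau/\tau\rangle\ge\exp\langle s\tau+G\rangle=\exp\Big(\int_\sigma^ts\,dt'+\langle G\rangle\Big).\tag{11}$$
Define
$$W(t,\xi)=\int_0^ts\,dt'-\log\big(y(t)\,\tau(t,\xi)\big),$$
$$Q(t,\xi)=W(t,\xi)-W(\sigma,\xi)+\langle G\rangle-G(t,\xi).$$
Combining (8), (10), and (11), and using $a\tau/T_t=e^{-G}/\tau$, we obtain
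$$1\ge\frac{a(t)z(t)}{y(t)}\ge\int_0^1e^{Q(t,\xi)}\,\frac{T_t}{\tau(t,\xi)}\,d\xi .$$
Since $e^Q\ge1+Q$, the second identity in (9) implies
$$\int_0^1\frac{Q(t,\xi)}{\tau(t,\xi)}\,d\xi\le0\quad\text{for all }t .\tag{12}$$

*Integration in time.* The function $Q$ is bounded and vanishes for $t\notin[0,H+\tau_+]$, so Fubini's theorem applies. Fix $\xi$, and regard $W$ and $G$ as functions of the clock $\zeta=\int_0^tdt'/\tau(t',\xi)$. In this variable, $\sigma$ corresponds to $\zeta-1$, and $\langle\cdot\rangle$ is the average over $[\zeta-1,\zeta]$. Hence
$$\int_{\mathbb R}\frac Q\tau\,dt=\int_{\mathbb R}\big[W(\zeta)-W(\zeta-1)\big]d\zeta+\int_{\mathbb R}\Big[\int_{\zeta-1}^\zeta G(\zeta')\,d\zeta'-G(\zeta)\Big]d\zeta .$$
Because $a=1$ outside $[0,H]$, each of $\tau$ and $G$ takes the same constant value for $t<0$ as for $t>H$. The second integral therefore vanishes, and the first equals
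$$W(+\infty)-W(-\infty)=\int_0^Hs\,dt-\log B .$$
This value does not depend on $\xi$. Integrating (12) over $t$ shows that it is non-positive, which is (2). ∎

## Appendix B. Proof of Lemma 3

Let $r>M(X)$, so that $\mathbb E\,\alpha(X/r)<0$. Choose $s_j>\alpha(a_j/r)$ with $p_1s_1+p_2s_2<0$. Then $a_j\hat g(s_j)<r$, and $s_0=\min\{s_1,s_2\}$ lies in $(-\lambda,0)$. Let $\Lambda$ be the continuous function that vanishes for $t\le0$ and has slope $s_j$ during the phases with level $a_j$. All of its slopes are at least $s_0$.

Consider one phase, with level $a_j$. Let $Y$ and $Y'$ be the suprema of $ye^{-\Lambda}$ before and during this phase. Splitting the convolution in (1) at the start of the phase gives
$$Y'\le\frac{a_j}r\big(\hat g(s_j)\,Y'+\hat g(s_0)\,Y\big).$$
Thus $Y'\le CY$ for a constant $C\ge1$ that does not depend on the phase. Only $O(\sqrt t)$ phases begin before time $t$, and $\Lambda(t)/t\to p_1s_1+p_2s_2<0$. Hence $y(t)\le C^{O(\sqrt t)}e^{\Lambda(t)}$ is bounded. ∎

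## References

[1] K. D. Smith and F. Bullo, "Convex optimization of the basic reproduction number," arXiv:2109.07643, 2021.

[2] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 1, pp. 99–108, 2014.

[3] Q. Ma, Y.-Y. Liu, and A. Olshevsky, "Optimal lockdown for pandemic control," arXiv:2010.12923, 2020.

[4] J. I. Caiza, J. Qin, and P. E. Paré, "Local reproduction numbers for analysis and optimal mitigation of epidemic processes," arXiv:2610.09066, 2026.

[5] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," *IEEE Control Systems Magazine*, vol. 36, no. 1, 2016.

[6] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

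[7] M. Bin et al., "Post-lockdown abatement of COVID-19 by fast periodic switching," *PLoS Computational Biology*, vol. 17, no. 1, 2021.

[8] O. Karin et al., "Cyclic exit strategies to suppress COVID-19 and allow economic activity," medRxiv preprint, 2020.

[9] F. Della Rossa et al., "A network model of Italy shows that intermittent regional strategies can alleviate the COVID-19 epidemic," *Nature Communications*, vol. 11, 2020.

[10] S. Sheffield et al., "Strict physical distancing may be more efficient: A mathematical argument for making lockdowns count," medRxiv preprint, 2020.

[11] J. Clairambault, S. Gaubert, and B. Perthame, "An inequality for the Perron and Floquet eigenvalues of monotone differential systems and age structured equations," *Comptes Rendus Mathématique*, vol. 345, pp. 549–554, 2007.

[12] V. Hutson, W. Shen, and G. T. Vickers, "Estimates for the principal spectrum point for certain time-dependent parabolic operators," *Proceedings of the American Mathematical Society*, vol. 129, pp. 1669–1679, 2001.

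[13] S. Liu, Y. Lou, and P. Song, "A new monotonicity for principal eigenvalues with applications to time-periodic patch models," *SIAM Journal on Applied Mathematics*, vol. 82, pp. 576–601, 2022.

[14] J. Mierczyński, "Lower estimates of top Lyapunov exponent for cooperative random systems of linear ODEs," *Proceedings of the American Mathematical Society*, vol. 143, pp. 1127–1135, 2015.

[15] W. Wang and X.-Q. Zhao, "Threshold dynamics for compartmental epidemic models in periodic environments," *Journal of Dynamics and Differential Equations*, vol. 20, pp. 699–717, 2008.

[16] J. Wallinga and M. Lipsitch, "How generation intervals shape the relationship between growth rates and reproductive numbers," *Proceedings of the Royal Society B*, vol. 274, pp. 599–604, 2007.

[17] S. Karlin, F. Proschan, and R. E. Barlow, "Moment inequalities of Pólya frequency functions," *Pacific Journal of Mathematics*, vol. 11, pp. 1023–1033, 1961.

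[18] A. J. Schwenk, "Tight bounds on the spectral radius of asymmetric nonnegative matrices," *Linear Algebra and its Applications*, vol. 75, pp. 257–265, 1986.

[19] S. Friedland and S. Karlin, "Some inequalities for the spectral radius of non-negative matrices and applications," *Duke Mathematical Journal*, vol. 42, pp. 459–490, 1975.

[20] R. J. Gardner, "The Brunn–Minkowski inequality," *Bulletin of the American Mathematical Society*, vol. 39, pp. 355–405, 2002.
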